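# A Short Proof of the Oracle Property for Regularized Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Restricted Boltzmann machines (RBMs) are often trained with a penalty on their weights. The main convergence result of Wang and Klabjan (2017) states that an $L^2$ penalty combined with an adaptive $L^1$ penalty gives a consistent estimate, which finds the zero parameters exactly and is asymptotically normal on the others. We give a short proof based on the difference between the fitted and the observed frequencies. It uses only first derivatives, needs no preliminary convergence rate for the parameters, and allows the full Fisher information matrix to be singular. The convergence results for Dropout, DropConnect and pruning follow from the same likelihood bound.

## 1 Introduction

An RBM describes a distribution of binary vectors through a layer of visible nodes and a layer of hidden nodes. Since it has many parameters, its likelihood is usually regularized. Wang and Klabjan (2017) studied the regularized estimates as the number $N$ of examples grows. Their Proposition 1 is an *oracle property* for $L^2$ plus adaptive $L^1$ regularization ($L^2+AL^1$): in the limit, the estimate behaves as if the zero parameters were known in advance.

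Such results are usually proved by first showing that the parameter error is of order $N^{-1/2}$. This step relies on the curvature of the log-likelihood, which is awkward for an RBM. The log-likelihood is not concave, and the proposition inverts only the block of the information matrix that belongs to the nonzero parameters.

We avoid this step by working with the *residual*, the vector of fitted minus observed frequencies. The likelihood bounds the residual, and the residual bounds the gradient of the likelihood. A small gradient cannot balance a large $L^1$ coefficient, so the corresponding parameter must be zero. With this observation, (1) we prove both parts of the proposition from elementary calculus, the central limit theorem and Slutsky's lemma; (2) we recover the convergence results for model averaging and pruning; (3) we extend the proof to other binary networks and to redundant hidden nodes.

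Section 2 compares earlier proofs, and Section 3 derives the two facts about the likelihood that we need. Section 4 states the convergence results, Section 5 extends them, and Section 6 concludes. Complete proofs are in the supplementary material that follows Section 6.

## 2 Related Works

The standard argument is due to Fan and Li (2001). It expands the log-likelihood to find a $\sqrt N$-consistent local maximizer, expands the score to prove sparsity, and expands the score again to prove normality. It assumes bounds on third derivatives and a nonsingular full information matrix. Zou (2006), following Knight and Fu (2000), treats the adaptive LASSO through the limit of a rescaled convex objective. That convexity is absent for RBMs.

The shortest version we know is the three-step argument (rate, exclusion, expansion) as written by Ghosh, Gupta, and Ghosh (2026, Theorem 5.1 and Proposition 5.2). It concerns least squares with a positive definite limiting Gram matrix. To carry it over to an RBM, one adds a global consistency proof, locally uniform convergence of the Hessian, and the identity between the expected negative Hessian and the variance of the score. The rate step then still requires the full information matrix to be nonsingular.

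Yoshida and Yoshida (2023) allow singular information, and their work is the closest in scope. They bound the log-likelihood by a quadratic expression in an identifiable function of the parameters, and our residual bound is an instance of that idea. They then establish convergence of a rescaled likelihood field, apply a limit theorem for its maximizer, and prove a separate selection theorem. We need none of these stages.

Our other ingredients are also known. Treating maximum likelihood through cell frequencies goes back to Rao (1957) and Birch (1964), whose proof needs no second derivatives. Comparing the objective at the estimate and at the truth is the "basic inequality" of LASSO theory (Bühlmann and van de Geer 2011). Solving the equations of the nonzero parameters first resembles the primal-dual witness method (Wainwright 2009), although that method sets the other parameters to zero beforehand and relies on convexity. Our contribution is to combine these ideas so that the rate step and all second-order analysis drop out.

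The proof of Wang and Klabjan is in a separate supplement that we have not seen, so our comparison is with the arguments above.

## 3 RBM Regularization

An RBM with $J$ visible and $I$ hidden nodes has parameters $\vartheta=(b,c,W)\in\mathbb R^D$ and visible distribution

$$
\pi_v(\vartheta)=P(v|\vartheta)\propto\sum_{h\in\{0,1\}^I}e^{b^Tv+c^Th+h^TWv},\qquad v\in\{0,1\}^J .
$$

The vector $\pi(\vartheta)=(\pi_v(\vartheta))_v$ is positive and continuously differentiable on $\mathbb R^D$. We write $\pi'$ for its Jacobian, and $\|\cdot\|$ for the Euclidean norm and the associated operator norm.

Let $f_v$ be the proportion of the examples $v^{(1)},\ldots,v^{(N)}$ that equal $v$. Up to a term free of $\vartheta$, the negative log-likelihood is $NK(\vartheta)$, where

$$
K(\vartheta)=\sum_v f_v\log\frac{f_v}{\pi_v(\vartheta)},\qquad 0\log 0=0 .
$$

### Weight Decay Regularization

The $L^2+AL^1$ estimate $\tilde\theta$ is any measurable minimizer, over the parameter set $\Theta$, of

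$$
NK(\vartheta)+R(\vartheta),\qquad R(\vartheta)=\sum_{d=1}^D\left(\lambda_d\vartheta_d^2+\mu_d|\vartheta_d|\right). \tag{1}
$$

The coefficients $\lambda_d,\mu_d\ge0$ depend on $N$, which we omit from the notation. They may also depend on the data, as adaptive coefficients do. Their limits are then taken in probability.

### Likelihood Bounds

For $0\le s\le 1$ and $0<t\le1$,

$$
\tfrac12(s-t)^2\le s\log(s/t)-s+t\le (s-t)^2/t .
$$

Indeed, the middle expression and its $s$-derivative vanish at $s=t$, and its second derivative is $1/s\ge1$. This gives the lower bound. The upper bound follows from $\log z\le z-1$. Summing over $v$ gives a weak form of Pinsker's inequality and the usual chi-square bound:

$$
\tfrac12\|\pi(\vartheta)-f\|^2\le K(\vartheta)\le\sum_v\frac{(f_v-\pi_v(\vartheta))^2}{\pi_v(\vartheta)} . \tag{2}
$$

### The Gradient

Let $S(\vartheta)$ be the matrix whose row $v$ is $\nabla\log\pi_v(\vartheta)^T$. Differentiating $\sum_v\pi_v=1$ gives $S(\vartheta)^T\pi(\vartheta)=0$. Therefore

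$$
\nabla K(\vartheta)=-S(\vartheta)^Tf=S(\vartheta)^T\big(\pi(\vartheta)-f\big). \tag{3}
$$

## 4 Model Convergence

As in Wang and Klabjan (2017), $\Theta\subset\mathbb R^D$ is compact, $\pi$ is one-to-one on $\Theta$, and the examples are i.i.d. from $\pi(\theta)$ for some $\theta\in\Theta$. Put

$$
A=\{d:\theta_d\ne0\},\qquad B=\{d:\theta_d=0\},\qquad \hat A=\{d:\tilde\theta_d\neq0\}.
$$

The Fisher information is the covariance matrix of the score,

$$
\mathcal I=\sum_v\pi_v(\theta)\,\nabla\log\pi_v(\theta)\,\nabla\log\pi_v(\theta)^T=S(\theta)^T\pi'(\theta). \tag{4}
$$

Its block $\mathcal I_{AA}$ is the information for $\theta_A$, which Wang and Klabjan write as $I(\theta_A)$.

*Proposition 1* (Wang and Klabjan).

(a) If $\lambda/N\to0$ and $\mu/N\to0$, then $\tilde\theta\xrightarrow{P}\theta$.

(b) Let $\theta$ be interior to $\Theta$ and let $\mathcal I_{AA}$ be invertible. Suppose in addition that $\lambda/\sqrt N\to0$, that $\mu_d/\sqrt N\to0$ for $d\in A$, and that $\mu_d/\sqrt N\to\infty$ for $d\in B$. Then

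$$
\sqrt N(\tilde\theta_A-\theta_A)\xrightarrow{d}\mathcal N\big(0,(\mathcal I_{AA})^{-1}\big),\qquad P(\hat A=A)\to1 .
$$

The first sentence of (b) spells out two conditions that are implicit in the original statement. Invertibility is needed for the limit law to be defined. Interiority cannot simply be omitted. If $d\in A$ and we replace $\Theta$ by $\Theta\cap\{\vartheta_d\ge\theta_d\}$, all the other assumptions persist, but $\sqrt N(\tilde\theta_d-\theta_d)$ is nonnegative and cannot have the stated limit.

Next we consider model averaging. Dropout masks hidden nodes and DropConnect masks weights. The mask $m$ has independent Bernoulli entries with a given array $p^{(N)}$ of retaining probabilities, which may be unequal, as in the partial variants. The estimate $\tilde\theta$ maximizes $\sum_nE_m[\log P(v^{(n)}|\vartheta,m)]$ over $\Theta$.

*Proposition 2* (Wang and Klabjan). If every entry of $p^{(N)}$ tends to $1$, then $\tilde\theta\xrightarrow{P}\theta$.

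Network pruning starts from a minimizer of $K$ over $\Theta$ and runs for a fixed number $r$ of rounds. Each round retains the components of largest magnitude, at least $pD$ of them, and minimizes $K$ again with the others set to zero. Simple pruning has $r=1$, and iterative pruning has $r>1$.

*Proposition 3* (Wang and Klabjan, including their Corollary 1). If $p>|A|/D$, then the final estimate satisfies $\tilde\theta\xrightarrow{P}\theta$. Moreover, there is $\rho>0$ such that $P(A\subseteq\hat A)\ge1-e^{-\rho N}$ for all large $N$.

All three consistency statements come from (2). For Proposition 1(b), we use (3) twice: once to express the error on $A$ through the error on $B$, and once to show that the error on $B$ is exactly zero. The $\sqrt N$ rate is obtained only at the end, as a consequence.

## 5 Extension to Other Networks

### Deep Binary Networks

The proof of Proposition 1 uses the form of an RBM only to know that $\pi$ is a positive, continuously differentiable distribution on a finite set. Under the same assumptions, it therefore applies to binary deep Boltzmann machines and deep belief networks, with $\tilde\theta$ minimizing (1) jointly over all layers.

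### Redundant Hidden Nodes

If all weights of a hidden node are zero, its bias has no effect on $\pi$. The full information matrix is then singular, and $\pi$ is not one-to-one near $\theta$. The proof covers such models under the parsimony condition of Yoshida and Yoshida (2023).

*Corollary 1.* In Proposition 1(b), $\pi$ need not be one-to-one. It suffices that $\theta$ is the only $\vartheta\in\Theta$ with $\pi(\vartheta)=\pi(\theta)$ and $\vartheta_B=0$.

## 6 Conclusion

The oracle property of a regularized RBM follows from the bound (2), the identity (3), and one linearization of $\pi$. Like the original results, ours concern exact optimizers in a network of fixed size. It would be of interest to find an equally short argument for Gaussian RBMs, whose data are not summarized by finitely many frequencies.

## Supplementary Material

### Proof of Proposition 1

Define the scaled parameter error, residual and sampling error by

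$$
u=\sqrt N(\tilde\theta-\theta),\qquad x=\sqrt N\big(\pi(\tilde\theta)-f\big),\qquad y=\sqrt N\big(f-\pi(\theta)\big).
$$

By the central limit theorem, $y=O_P(1)$, and $S(\theta)^Ty=N^{-1/2}\sum_n\nabla\log P(v^{(n)}|\theta)$ converges in distribution to $\mathcal N(0,\mathcal I)$. The upper bound in (2) gives $NK(\theta)=O_P(1)$. Since $\tilde\theta$ minimizes (1), the lower bound gives

$$
\tfrac12\|x\|^2\le NK(\tilde\theta)\le O_P(1)+R(\theta)-R(\tilde\theta). \tag{5}
$$

**(a)** We have $R(\tilde\theta)\ge0$ and $R(\theta)/N\to0$, so $x/\sqrt N\xrightarrow{P}0$. Hence $\pi(\tilde\theta)-\pi(\theta)=(x+y)/\sqrt N\xrightarrow{P}0$. A continuous one-to-one map on a compact set has a continuous inverse, so $\tilde\theta\xrightarrow{P}\theta$.

**(b)** With $C=\max_{\vartheta\in\Theta}\|\vartheta\|$, put

$$
\varepsilon=\sum_{d\in A}\frac{2C\lambda_d+\mu_d}{\sqrt N}\to0,\qquad \kappa=\min_{d\in B}\frac{\mu_d}{\sqrt N}\to\infty .
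$$

If $A$ or $B$ is empty, the terms involving it are omitted below. Comparing the penalties term by term,

$$
R(\theta)-R(\tilde\theta)\le\varepsilon\|u_A\|-\kappa\|u_B\| . \tag{6}
$$

We may discard events whose probability tends to zero. By (a), we may thus assume that $\tilde\theta$ is interior to $\Theta$ and that $A\subseteq\hat A$. Let

$$
g=\sqrt N\,\nabla K(\tilde\theta)=S(\tilde\theta)^Tx,
$$

where the second equality is (3). For $d\in\hat A$, the $d$-th partial derivative of (1) exists and vanishes at $\tilde\theta$, so $|g_d|=(2\lambda_d|\tilde\theta_d|+\mu_d)/\sqrt N$. Consequently

$$
\|g_A\|\le\varepsilon,\qquad |g_d|\ge\kappa\quad\text{for }d\in\hat A\cap B. \tag{7}
$$

*Step 1: solve for $u_A$.* We have $x+y=Mu$, where $M=\int_0^1\pi'(\theta+t(\tilde\theta-\theta))\,dt$. Multiplying by $S(\tilde\theta)^T$ gives

$$
Hu=g+Z,\qquad H=S(\tilde\theta)^TM,\qquad Z=S(\tilde\theta)^Ty .
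$$

By (a) and (4), $H\xrightarrow{P}\mathcal I$ and $Z\xrightarrow{d}\mathcal N(0,\mathcal I)$. We may therefore assume that $H_{AA}$ is invertible. The rows indexed by $A$ give

$$
u_A=U-Gu_B,\qquad U=(H_{AA})^{-1}(g_A+Z_A),\qquad G=(H_{AA})^{-1}H_{AB}. \tag{8}
$$

Here $G=O_P(1)$, and $U\xrightarrow{d}\mathcal N(0,(\mathcal I_{AA})^{-1})$ by (7) and Slutsky's lemma.

*Step 2: show that $u_B=0$.* Substituting (6) and (8) into (5),

$$
\tfrac12\|x\|^2\le O_P(1)+\varepsilon\|U\|-\big(\kappa-\varepsilon\|G\|\big)\|u_B\| .
$$

With probability tending to one, $\kappa>\varepsilon\|G\|$. Hence $x=O_P(1)$, and so $g=S(\tilde\theta)^Tx=O_P(1)$. By (7),

$$
P(\hat A\cap B\ne\emptyset)\le P(\|g\|\ge\kappa)\to0 .
$$

Thus, with probability tending to one, $\hat A=A$ and $u_B=0$. On this event (8) reads $u_A=U$, which proves both claims. $\square$

### Proof of Proposition 2

The mask of all ones gives the plain RBM, and it has probability $1-\alpha$ with $\alpha\to0$. There are finitely many masks and visible vectors, so $|\log P(v|\vartheta,m)|\le L$ on $\Theta$ for some constant $L$. The averaged log-likelihood thus differs from the plain one by at most $2L\alpha N$ throughout $\Theta$. By optimality and (2),

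$$
\tfrac12\|\pi(\tilde\theta)-f\|^2\le K(\tilde\theta)\le K(\theta)+4L\alpha\xrightarrow{P}0 .
$$

Since $f\xrightarrow{P}\pi(\theta)$, continuity of the inverse of $\pi$ completes the proof. $\square$

### Proof of Proposition 3

Fix $\delta>0$ with $2\delta<|\theta_d|$ for all $d\in A$. If $K(\vartheta)\le K(\theta)$, then (2) gives

$$
\|\pi(\vartheta)-f\|^2\le\frac{2\|f-\pi(\theta)\|^2}{\min_v\pi_v(\theta)} .
$$

By continuity of the inverse of $\pi$, there is therefore $\gamma>0$ with the following property. Whenever $\|f-\pi(\theta)\|<\gamma$, every minimizer of $K$ over a subset of $\Theta$ containing $\theta$ is at distance less than $\delta$ from $\theta$.

The components of such a minimizer have magnitude above $\delta$ on $A$ and below $\delta$ on $B$. The next round thus retains all of $A$, and $\theta$ remains feasible. By induction on the rounds, $\|f-\pi(\theta)\|<\gamma$ implies $\|\tilde\theta-\theta\|<\delta$ and $A\subseteq\hat A$.

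The inequality of Hoeffding (1963) for a mean of $N$ i.i.d. Bernoulli variables gives $P(|f_v-\pi_v(\theta)|\ge t)\le2e^{-2Nt^2}$. Taking $t=2^{-J/2}\gamma$ and summing over $v$,

$$
P\big(\|f-\pi(\theta)\|\ge\gamma\big)\le2^{J+1}\exp\big(-2^{1-J}\gamma^2N\big).
$$

For large $N$, this is at most $e^{-\rho N}$ with $\rho=2^{-J}\gamma^2$. Consistency follows because $\delta$ can be arbitrarily small. $\square$

### Proof of Corollary 1

Injectivity was used only to prove $\tilde\theta\xrightarrow{P}\theta$, and (5) and (6) hold without it. Since $\|u_A\|\le2C\sqrt N$, they give

$$
\tfrac12\|x\|^2+\kappa\|u_B\|\le O_P(1)+2C\varepsilon\sqrt N=o_P(\sqrt N).
$$

Hence $(\pi(\tilde\theta),\tilde\theta_B)\xrightarrow{P}(\pi(\theta),0)$. The continuous map $\vartheta\mapsto(\pi(\vartheta),\vartheta_B)$ takes this value on $\Theta$ only at $\theta$. By compactness, it is bounded away from this value outside any neighborhood of $\theta$. So $\tilde\theta\xrightarrow{P}\theta$, and the proof of Proposition 1(b) applies unchanged. $\square$
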